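\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vp}{\varepsilon}
\newcommand{\tf}{\tilde f}

\begin{document}

\title[Limits of the transfer of moment inequalities]{Limits of the transfer of moment inequalities via spherical symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60B11; 46B07; 46A55}
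\keywords{Spherical symmetry; probability inequalities; generalized moments; random vectors in Hilbert spaces; finite representability; best constants}

\begin{abstract}
Pinelis showed that linear inequalities for $p$th absolute moments, valid for real-valued random variables under linearly invariant hypotheses, remain valid in Hilbert spaces. It is determined here when the $p$th power can be replaced by a nondecreasing function $f$ with $f(0)=0$. (i) This is possible if and only if $f(r)=\alpha r^p+\beta r^q$ for $r>0$, with $\alpha,\beta,p,q\ge0$. For every other such $f$ and every $d$, some inequality holds for all random vectors in $\R^d$ and fails for independent symmetric ones in $\R^{d+1}$. (ii) A corresponding characterization is given for families of such functions and for any two normed spaces, the second of which is not finitely representable in the first. (iii) For a class of functions lying between two powers, which includes $\min(r^p,r^q)$ and the Huber function, the best possible constant factor lost in passing to Hilbert spaces is found.
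\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The purpose of this note is to find all monotone moment functions for which the device of Pinelis \cite[Theorem~4.1]{P22} carries inequalities from real-valued random variables (r.v.'s) to random vectors.

Let $\MM$ be the set of all nondecreasing $f\colon[0,\infty)\to[0,\infty)$ with $f(0)=0$. Continuity is not assumed. For $p\ge0$, define $g_p\in\MM$ by $g_p(r):=r^p$ for $r>0$. A \emph{scheme} is a pair $(a,b)\in\R^K\times\R^{K\times n}$, with any natural $K$ and $n$. Given a scheme and vectors $x=(x_1,\dots,x_n)$, put $L_k(x):=\sum_jb_{k,j}x_j$. We consider inequalities
\begin{equation}\label{eq:ineq}
\sum_{k=1}^K a_k^-\E f(\|L_k(X)\|)\le\sum_{k=1}^K a_k^+\E f(\|L_k(X)\|),
\end{equation}
where $a_k^\pm:=\max(\pm a_k,0)$ and $X=(X_1,\dots,X_n)$ consists of random vectors in a separable Hilbert space $H$. Both sides may be infinite.

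A property $\PP$ of $X$ is \emph{linearly invariant} \cite{P22} if it survives the application of one and the same bounded linear operator to all the $X_j$'s. Independence and symmetry are examples. Say that \emph{the device works for $f$} if, for every scheme and every linearly invariant $\PP$, the validity of \eqref{eq:ineq} under $\PP$ for $H=\R$ implies its validity under $\PP$ for all $H$. Theorem~4.1 in \cite{P22} states that the device works for $g_p$ with $p>0$.

Let us see what the averaging argument of \cite{P22} gives for a general $f\in\MM$. Let $G$ be a standard normal r.v., $\gamma_d$ the standard Gaussian measure on $\R^d$, and $|\cdot|$ the Euclidean norm. For $\kappa,\sigma>0$, put
\begin{equation}\label{eq:tf}
\tf(r):=\kappa\E f(\sigma r|G|),\quad\text{so that}\quad
\tf(|x|)=\kappa\int_{\R^d}\gamma_d(dt)\,f(|\sigma t\cdot x|).
\end{equation}
Apply the real case of \eqref{eq:ineq} to the r.v.'s $\sigma t\cdot X_j$ and integrate in $t$. This gives \eqref{eq:ineq} in $\R^d$ with $\tf$ in place of $f$. Since $\tf$ is nondecreasing and left-continuous, finite-dimensional projections and monotone convergence give the same in any $H$.

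For $0\le p<q$, there is exactly one pair $(\kappa,\sigma)$ such that
\begin{equation}\label{eq:ks}
\kappa\E(\sigma|G|)^p=\kappa\E(\sigma|G|)^q=1.
\end{equation}
With this choice $\tf=f$, and so the device works, whenever
\begin{equation}\label{eq:two}
f=\alpha g_p+\beta g_q\quad\text{with }\alpha,\beta\ge0\text{ and }0\le p<q.
\end{equation}

With three powers the conclusion can fail. Take $f(r)=r^2+r^4+r^6$ and
\[
Q_m:=\frac14\sum_{l=0}^3f\Big(\sqrt m\,\Big\|x_1\cos\frac{\pi l}4+x_2\sin\frac{\pi l}4\Big\|\Big).
\]
For real $x_1,x_2$ with $x_1^2+x_2^2=s$, we have $Q_m=\frac12ms+\frac38m^2s^2+\frac5{16}m^3s^3$, whence
\begin{equation}\label{eq:example}
314Q_1-229Q_2+58Q_3=15s(1-s)^2\ge0.
\end{equation}
For orthonormal $x_1,x_2\in\R^2$, the left-hand side is $314\cdot3-229\cdot14+58\cdot39=-2$.

Theorem~\ref{th:H} in Section~\ref{hilbert} will show that such a counterexample exists for every $f\in\MM$ not of the form \eqref{eq:two}, and between any two consecutive dimensions. It rests on a result for general normed spaces, proved in Section~\ref{normed}. The size of the failure is computed for a class of functions in Section~\ref{extensions}.

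\section{Transfer of inequalities between normed spaces}\label{normed}

All normed spaces here are real and nonzero. For such a space $A$ and a family $\FF\subseteq\MM$, let $\II(\FF,A)$ be the set of all schemes such that
\[
\sum_{k=1}^Ka_kf(\|L_k(x)\|)\ge0\quad\text{for all }f\in\FF\text{ and }x\in A^n.
\]
Say that $\FF$ \emph{transfers from $A$ to $B$} if $\II(\FF,A)\subseteq\II(\FF,B)$.

Give $\MM$ the topology of pointwise convergence. Let $\CC(\FF)$ be the smallest closed convex cone containing $0$ and all the dilates $f(t\,\cdot)$ with $f\in\FF$ and $t>0$. This cone is invariant under dilations, and
\begin{equation}\label{eq:cone}
\II(\CC(\FF),A)=\II(\FF,A).
\end{equation}
Put $\Pi(\FF):=\{p\ge0\colon g_p\in\CC(\FF)\}$. Call $\FF$ \emph{power-generated} if
\[
\CC(\FF)=\CC(\{g_p\colon p\in\Pi(\FF)\}).
\]
By \eqref{eq:cone}, an inequality for a power-generated family is just a collection of inequalities for powers.

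Recall that $B$ is \emph{finitely representable} in $A$ if, for each finite-dimensional subspace $V\subseteq B$ and each $\vp>0$, some linear map $T\colon V\to A$ satisfies $\|x\|\le\|Tx\|\le(1+\vp)\|x\|$ on $V$. We use the same definition with $A$ replaced by $\ell_p(A)$, the space of sequences $(y_i)$ in $A$ with finite (quasi)norm $(\sum_i\|y_i\|^p)^{1/p}$, where $p>0$.

\begin{theorem}\label{th:main}
Suppose that $B$ is not finitely representable in $A$. A family $\FF\subseteq\MM$ transfers from $A$ to $B$ if and only if
\begin{enumerate}[(a)]
\item $\FF$ is power-generated, and
\item $B$ is finitely representable in $\ell_p(A)$ for each $p\in\Pi(\FF)\setminus\{0\}$.
\end{enumerate}
\end{theorem}

The case of a single power is classical. The transfer from $\R$ to Euclidean spaces goes back to Marcinkiewicz and Zygmund \cite{MZ} and, for $g_1$ in the present form, to Levi \cite{Levi}. For characterizations of subspaces of $L_p$ by inequalities, see \cite{BDK,W}; a related duality for general Banach spaces is due to Hernandez \cite{Her}. It is also known that particular inequalities for other functions can depend on the dimension. Radial positive definiteness \cite{Sch} and the $123$ theorem \cite{AY} are examples.

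The new part of Theorem~\ref{th:main} is the necessity of (a). The plan of its proof, which is to identify the extreme rays of an invariant cone, comes from the work of Choquet and Deny \cite{CD} on convolution equations. Here there is no such equation, and monotonicity will be used instead.

For a nonzero finite-dimensional subspace $V\subseteq B$, let $S$ be its unit sphere. Let $\NN$ be the set of all seminorms $\nu(x)=\|Tx\|$ on $V$, where $T\colon V\to A$ is linear and $\|T\|=1$. Each $\nu\in\NN$ is $1$-Lipschitz, with $\max_S\nu=1$. So the closure $\overline\NN$ of $\NN$ in $C(S)$ is compact. Moreover, if $v_1,\dots,v_m$ is a $\frac12$-net in $S$, then
\begin{equation}\label{eq:net}
\max_l\nu(v_l)\ge\tfrac12\quad\text{for all }\nu\in\NN.
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that $\FF$ transfers from $A$ to $B$, and let $h\in\CC(\FF)$. Then the function $h(\|\cdot\|)$ on $V$ is the pointwise limit of a net of finite sums $\sum_ih_i\circ\nu_i$ with $h_i\in\CC(\FF)$ and $\nu_i\in\NN$.
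\end{lemma}

\begin{proof}
These sums form a convex cone in $\R^V$. Continuous linear functionals on $\R^V$ are finite combinations of evaluations. So, if the claim were false, the Hahn--Banach theorem would give $a_1,\dots,a_K\in\R$ and $z_1,\dots,z_K\in V$ with
\[
\sum_ka_kh(\|z_k\|)<0\le\sum_ka_kf(\|Tz_k\|)
\]
for all $f\in\FF$ and all linear $T\colon V\to A$. (The factor $\|T\|$ is absorbed by a dilation of $f$.) Write $z_k=\sum_jb_{k,j}e_j$ in a basis $e_1,\dots,e_n$ of $V$. The vectors $Te_j\in A$ are arbitrary, so $(a,b)\in\II(\FF,A)$. But $(a,b)\notin\II(\CC(\FF),B)=\II(\FF,B)$, a contradiction.
\end{proof}

Call a nonzero $h\in\CC(\FF)$ \emph{extreme} if $h=h_1+h_2$ with $h_1,h_2\in\CC(\FF)$ forces $h_1$ and $h_2$ to be multiples of $h$.

\begin{lemma}\label{lem:extreme}
Suppose that $\FF$ transfers from $A$ to $B$, and that $B$ is not finitely representable in $A$. Then each extreme $h\in\CC(\FF)$ is a multiple of some $g_p$ with $p\ge0$.
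\end{lemma}

\begin{proof}
Take a subspace $V$ for which finite representability fails. Then $\dim V\ge2$, so that $S$ is connected. Also, no member of $\overline\NN$ is constant on $S$.

Take the net given by Lemma~\ref{lem:dual}, and fix an ultrafilter on its index set containing all the tails. For $U\subseteq\overline\NN$ and $x\in V$, let
\[
R_U(x):=\lim\sum_{i\colon\nu_i\in U}h_i(\nu_i(x))\in[0,h(\|x\|)],
\]
with the limit taken along the ultrafilter. This quantity is finitely additive in $U$, and $R_{\overline\NN}(x)=h(\|x\|)$.

For $u\in S$, the functions $r\mapsto R_U(ru)$ and $r\mapsto R_{\overline\NN\setminus U}(ru)$ belong to the closed cone $\CC(\FF)$, and their sum is $h$. Since $h$ is extreme,
\[
R_U(ru)=w_u(U)\,h(r)\quad\text{for all }r\ge0,
\]
where $w_u$ is a finitely additive probability on the subsets of $\overline\NN$. As the $h_i$'s are nondecreasing, for $u,v\in S$ and $c>0$ we get the implication
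\begin{equation}\label{eq:mono}
\nu(u)\le c\,\nu(v)\ \ \forall\nu\in U\implies w_u(U)h(r)\le w_v(U)h(cr)\ \ \forall r>0.
\end{equation}

Next, we localize near one seminorm. Take any $u_0\in S$. By \eqref{eq:net}, for some $v\in\{v_1,\dots,v_m\}$ the compact set $U_0:=\{\nu\in\overline\NN\colon\nu(v)\ge\frac12\}$ satisfies $w_{u_0}(U_0)>0$. On $U_0$ we have $\nu(u_0)\le1\le2\nu(v)$. Using \eqref{eq:mono} at a point $r$ with $h(r)>0$, we see that $w_v(U_0)>0$. By compactness and finite additivity, there is $\nu_0\in U_0$ such that $w_v(U)>0$ for every neighborhood $U$ of $\nu_0$.

The set $\{\nu_0(u)/\nu_0(v)\colon u\in S\}$ is a nondegenerate interval. Let $J\subset(0,\infty)$ be its interior, and take any $c'<c''$ in $J$. Choose $u\in S$ with $c'<\nu_0(u)/\nu_0(v)<c''$. Then $c'\nu(v)\le\nu(u)\le c''\nu(v)$ for all $\nu$ in a neighborhood $U$ of $\nu_0$. With $\lambda:=w_u(U)/w_v(U)$, two applications of \eqref{eq:mono} give
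\[
h(c'r)\le\lambda h(r)\le h(c''r)\quad\text{for all }r>0.
\]
Eliminating $\lambda$, we obtain
\begin{equation}\label{eq:fe}
h(c'r)h(s)\le h(r)h(c''s)\quad\text{for all }r,s>0\text{ and }c'<c''\text{ in }J.
\end{equation}

It remains to solve \eqref{eq:fe}. Taking $s$ large, we see that $h(r)=0$ implies $h(cr)=0$ for all $c\in J$. Taking $r$ large, we see that $h(cs)=0$ for some $c\in J$ implies $h(s)=0$. So the finite number $r_0:=\sup\{r\colon h(r)=0\}$ satisfies $cr_0=r_0$ for all $c\in J$. Hence $r_0=0$, and $\theta(t):=\ln h(e^t)$ is finite and nondecreasing on $\R$.

If $h$ is continuous at $cr$ and $cs$, where $c\in J$, let $c'\uparrow c$ and $c''\downarrow c$ in \eqref{eq:fe}, and then interchange $r$ and $s$. This gives $h(cr)h(s)=h(r)h(cs)$. Fix $\tau_1<\tau_2$ in $\ln J$. For each $t$, we thus have
\begin{equation}\label{eq:cauchy}
\theta(t)-\theta(0)=\theta(t+\tau)-\theta(\tau)
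\end{equation}
for all but countably many $\tau\in[\tau_1,\tau_2]$. Therefore
\[
(\tau_2-\tau_1)(\theta(t)-\theta(0))=\int_{t+\tau_1}^{t+\tau_2}\theta-\int_{\tau_1}^{\tau_2}\theta .
\]
So $\theta$ is continuous, and \eqref{eq:cauchy} holds for all $\tau\in[\tau_1,\tau_2]$. Differentiating the last display, we get
\[
(\tau_2-\tau_1)\theta'(t)=\theta(t+\tau_2)-\theta(t+\tau_1)=\theta(\tau_2)-\theta(\tau_1).
\]
Thus $\theta$ is affine, with some slope $p\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\FF$ transfers from $A$ to $B$. To prove (a), we use Choquet's construction of a cap; cf.\ \cite{Ph}. Take any $f\in\CC(\FF)$, and let
\[
N(h):=\sum_{m=1}^\infty\frac{h(m)}{2^m(1+f(m))},\qquad\KK:=\{h\in\CC(\FF)\colon N(h)\le1\}.
\]
The functional $N$ is additive, positively homogeneous, lower semicontinuous, and positive on $\MM\setminus\{0\}$. The convex set $\KK$ contains $f$. It is closed and, by monotonicity, pointwise bounded. Hence it is compact.

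Let $h\ne0$ be an extreme point of $\KK$. Then $N(h)=1$. If $h=h_1+h_2$ with nonzero $h_i\in\CC(\FF)$, then $h$ is a proper convex combination of the points $h_i/N(h_i)\in\KK$, so that $h_i=N(h_i)h$. By Lemma~\ref{lem:extreme}, $h$ is a multiple of some $g_p$, and necessarily $p\in\Pi(\FF)$. The Krein--Milman theorem now shows that $f\in\CC(\{g_p\colon p\in\Pi(\FF)\})$. This proves (a).

To prove (b), fix a positive $p\in\Pi(\FF)$. We first show that $\{g_p\}$ itself transfers from $A$ to $B$. Take $(a,b)\in\II(\{g_p\},A)$, let $M:=2+\max_k\sum_j|b_{k,j}|$, and for $q\ge0$ put
\begin{gather*}
\Phi_q(x):=\sum_ka_kg_q(\|L_k(x)\|),\qquad\Psi_q(x):=\sum_jg_q(\|x_j\|),\\
\Delta(q):=M^{q-p}+M^{p-q}-2\ge0.
\end{gather*}
On the set of $x\in A^n$ with $\max_j\|x_j\|=1$, we have $\Psi_q\ge1$ and $|\Phi_q|\le M^q\sum_k|a_k|$, and $\Phi_q\to\Phi_p\ge0$ uniformly as $q\to p$. Also, $M^q/\Delta(q)$ is bounded outside any neighborhood of $p$. So, for each $\vp>0$ there is $D>0$ such that
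\begin{equation}\label{eq:peak}
\Phi_q(x)+(\vp+D\Delta(q))\Psi_q(x)\ge0\quad\text{for all }q\ge0.
\end{equation}
By homogeneity, this holds for all $x\in A^n$. Since
\[
\Delta(q)g_q(r)=M^{-p}g_q(Mr)+M^pg_q(r/M)-2g_q(r),
\]
inequality \eqref{eq:peak} corresponds to a single scheme, not depending on $q$. By (a) and \eqref{eq:cone}, that scheme is in $\II(\FF,A)$. Hence it is in $\II(\FF,B)\subseteq\II(\{g_p\},B)$. That is, $\Phi_p+\vp\Psi_p\ge0$ on $B^n$. Letting $\vp\downarrow0$, we see that $\{g_p\}$ transfers.

Now apply Lemma~\ref{lem:dual} to $\{g_p\}$ and any $V$. It gives a net of sums $\sum_ic_i\nu_i^p$, with $c_i\ge0$ and $\nu_i=\|T_i\cdot\|\in\NN$, converging to $1$ pointwise on $S$. By \eqref{eq:net}, the totals $\sum_ic_i$ are eventually bounded. So the sums are eventually equicontinuous, and they converge uniformly on $S$. The maps $x\mapsto(c_i^{1/p}T_ix)_i$, suitably normalized, then verify (b).

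Conversely, assume (a) and (b). By (a) and \eqref{eq:cone}, it suffices to show that $\{g_p\}$ transfers for each $p\in\Pi(\FF)$. For $p>0$, an inequality passes from $A$ to $\ell_p(A)$ by summation, and then to $B$ by (b) and continuity. For $p=0$, take $x\in B^n$, a nonzero $e\in A$, and a linear functional $\phi$ on $B$ vanishing at none of the nonzero vectors $L_k(x)$. The inequality for $x$ is then the same as the one for $(\phi(x_1)e,\dots,\phi(x_n)e)\in A^n$.
\end{proof}

\section{The exact scope of the device in Hilbert spaces}\label{hilbert}

The functions $h\in\MM$ such that
\begin{equation}\label{eq:lc}
h(\sqrt{rs})^2\le h(r)h(s)\quad\text{for all }r,s>0
\end{equation}
form a closed convex cone, by the Cauchy--Schwarz inequality. This cone contains all the $g_p$'s. So each member of a power-generated family satisfies \eqref{eq:lc}. For a single function, much more is true.

\begin{proposition}\label{prop:single}
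For $f\in\MM$, the family $\{f\}$ is power-generated if and only if $f$ is of the form \eqref{eq:two}.
\end{proposition}

\begin{proof}
Let $f$ be as in \eqref{eq:two}. The case $\alpha\beta=0$ is obvious. Otherwise, $t^{-p}f(t\,\cdot)\to\alpha g_p$ as $t\downarrow0$, and $t^{-q}f(t\,\cdot)\to\beta g_q$ as $t\to\infty$. So $\CC(\{f\})=\CC(\{g_p,g_q\})$.

Conversely, suppose that $\{f\}$ is power-generated and $f\ne0$. By \eqref{eq:lc}, $f>0$ on $(0,\infty)$, and the nondecreasing function $\theta(t):=\ln f(e^t)$ is convex. Let $p\in[0,\infty)$ and $q\in[p,\infty]$ be the limits of its right derivative at $-\infty$ and $\infty$. Then $f(2r)\ge2^pf(r)$ for all $r$, and $f(2r)\le2^qf(r)$ for all $r$ if $q<\infty$. All members of $\CC(\{f\})$ inherit these inequalities. Hence $\Pi(\{f\})\subseteq[p,q]$.

Take any $s\in(p,q)$. The convex function $\theta_s(t):=\theta(t)-st$ tends to $\infty$ as $t\to\pm\infty$. Let $t_0$ be a point of its minimum, and choose $\tau>0$ with $\theta_s(t_0\pm\tau)\ge\theta_s(t_0)+\ln3$. By convexity, $\theta_s(t+\tau)\ge\theta_s(t)+\ln3$ for $t\ge t_0$, and $\theta_s(t-\tau)\ge\theta_s(t)+\ln3$ for $t\le t_0$. So
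\[
e^{-s\tau}f(e^\tau r)+e^{s\tau}f(e^{-\tau}r)\ge3f(r)\quad\text{for all }r>0.
\]
This inequality is also inherited by $\CC(\{f\})$, and it is false for $g_s$. Thus $\Pi(\{f\})$ has at most two points. A cone generated by at most two functions is closed, and so \eqref{eq:two} follows.
\end{proof}

\begin{theorem}\label{th:H}
For $f\in\MM$, the following are equivalent:
\begin{enumerate}[(i)]
\item the device works for $f$;
\item $\{f\}$ transfers from the Euclidean space $\R^d$ to $\R^{d+1}$ for some natural $d$;
\item $f$ is of the form \eqref{eq:two}.
\end{enumerate}
If these conditions fail, then for each natural $d$ there is a scheme with $n=d+1$ such that \eqref{eq:ineq} holds for all random vectors in $\R^d$ and fails for $X_j=\vp_je_j$. Here $e_1,\dots,e_{d+1}$ is the standard basis of $\R^{d+1}$, and the $\vp_j$'s are independent Rademacher r.v.'s.
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(i) was proved in Section~\ref{intro}. For (i)$\Rightarrow$(ii), take $d=1$ and the property $\PP$ that imposes no restriction. Since $\R^{d+1}$ is not finitely representable in $\R^d$, Theorem~\ref{th:main} and Proposition~\ref{prop:single} give (ii)$\Rightarrow$(iii).

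Suppose that (ii) fails, and fix $d$. Then some scheme in $\II(\{f\},\R^d)$ is violated by a tuple $x$ of vectors in $\R^{d+1}$. Keep the $a_k$'s, and take the vectors $z_k:=L_k(x)\in\R^{d+1}$ as the rows of a new matrix. For each linear $T\colon\R^{d+1}\to\R^d$, we have $Tz_k=L_k(Tx_1,Tx_2,\dots)$, and so $\sum_ka_kf(|Tz_k|)\ge0$. Thus the new scheme is in $\II(\{f\},\R^d)$, and taking expectations gives \eqref{eq:ineq} in $\R^d$. On the other hand, $|\sum_jz_{k,j}\vp_je_j|=|z_k|$ and $\sum_ka_kf(|z_k|)<0$.
\end{proof}

In particular, the device does not work for $e^r-1$, for $\cosh r-1$, for $r\ln(1+r)$, or for any sum of three distinct powers with positive coefficients. Assuming independence and symmetry does not repair it. Neither does checking the inequality in a fixed finite dimension rather than on the line. An individual inequality may of course still extend to Hilbert spaces for reasons of its own.

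\section{Extensions and applications}\label{extensions}

\subsection{The best possible constant factor for moment functions between two powers}

When the device does not work, one may ask for it to work up to a constant. Let $\Lambda(f)$ be the infimum of all $\Lambda\ge1$ such that, for every scheme and every linearly invariant $\PP$, the validity of \eqref{eq:ineq} under $\PP$ for $H=\R$ implies
\[
\sum_ka_k^-\E f(\|L_k(X)\|)\le\Lambda\sum_ka_k^+\E f(\|L_k(X)\|)
\]
under $\PP$ for all $H$. As usual, $\inf\emptyset=\infty$.

\begin{theorem}\label{th:loss}
Let $0\le p<q$ and $f(r)=r^p\varphi(r^{q-p})$, where $\varphi\in\MM$ is concave and bounded, and $\varphi'(0):=\lim_{s\downarrow0}\varphi(s)/s\in(0,\infty)$. Define $\tf$ by \eqref{eq:tf} and \eqref{eq:ks}. Then
\[
\Lambda(f)=\sup_{r>0}\frac{f(r)}{\tf(r)}.
\]
\end{theorem}

So, for these functions, no general method of transfer can do better than Gaussian averaging.

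\begin{proof}
Replacing $f$ by $c_1f(c_2\,\cdot)$ with $c_1,c_2>0$ changes neither side. So we may assume that $\varphi'(0)=\varphi(\infty)=1$. Then $f(r)\le\min(r^p,r^q)$. Since $f(r)/r^p$ is nondecreasing and $f(r)/r^q$ is nonincreasing,
\begin{equation}\label{eq:ratio}
\min(c^p,c^q)\le f(cr)/f(r)\le\max(c^p,c^q)\quad\text{for all }c,r>0.
\end{equation}
In particular, $\Lambda_*:=\sup f/\tf<\infty$.

Put $W:=\kappa(\sigma|G|)^p$ and $Z:=(\sigma|G|)^{q-p}$, so that $\E W=\E WZ=1$. Then
\[
\tf(r)=r^p\tilde\varphi(r^{q-p}),\quad\text{where}\quad\tilde\varphi(s):=\E W\varphi(sZ).
\]
The function $\tilde\varphi\in\MM$ is concave, with $\tilde\varphi'(0)=\tilde\varphi(\infty)=1$. By Jensen's inequality, $\tilde\varphi\le\varphi$. Thus
\begin{equation}\label{eq:sandwich}
\tf\le f\le\Lambda_*\tf.
\end{equation}
By Section~\ref{intro}, the real inequality for $f$ implies the Hilbert space inequality for $\tf$. Together with \eqref{eq:sandwich}, this gives $\Lambda(f)\le\Lambda_*$.

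For the lower bound, fix $r_0>0$. A supporting line to $\tilde\varphi$ gives $\alpha_0,\beta_0\ge0$ such that $\tf(r)\le\alpha_0r^p+\beta_0r^q$ for all $r>0$, with equality at $r_0$. Take any $\alpha>\alpha_0$ and $\beta>\beta_0$. We claim that, for small enough $\vp>0$,
\begin{equation}\label{eq:three}
\tf(r)\le\alpha\vp^p\tf(r/\vp)+\beta\vp^{-q}\tf(\vp r)\quad\text{for all }r>0.
\end{equation}
Indeed, choose $M>1$ with $\min(\alpha,\beta)M^{q-p}>1$. On $[1/M,M]$, the right-hand side converges uniformly to $\alpha r^p+\beta r^q$ as $\vp\downarrow0$, which settles this range. For $r\ge M$,
\[
\frac{\beta\vp^{-q}\tf(\vp r)}{r^p}\ge\frac{\beta\vp^{-q}\tf(\vp M)}{M^p}\xrightarrow[\vp\downarrow0]{}\beta M^{q-p}>1\ge\frac{\tf(r)}{r^p}.
\]
For $r\le1/M$,
\[
\frac{\alpha\vp^p\tf(r/\vp)}{r^q}\ge\alpha\vp^pM^q\tf\Big(\frac1{M\vp}\Big)\xrightarrow[\vp\downarrow0]{}\alpha M^{q-p}>1\ge\frac{\tf(r)}{r^q}.
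\]
This proves \eqref{eq:three}. Fix such an $\vp$.

To turn \eqref{eq:three} into a scheme, let $\omega_n$ be uniformly distributed on the unit sphere of $\R^n$. Let $\xi_n$ be a random vector with finitely many values such that $|\xi_n|=\sigma\sqrt n$ and $|\xi_n-\sigma\sqrt n\,\omega_n|\le1/n$. Then
\begin{equation}\label{eq:unif}
\sup_{y\in\R^n\setminus\{0\}}\Big|\frac{\kappa\E f(|\xi_n\cdot y|)}{\tf(|y|)}-1\Big|\xrightarrow[n\to\infty]{}0.
\end{equation}
To see this, take any $r_n>0$ and any unit vectors $u_n\in\R^n$. The r.v.'s $Z_n:=|\xi_n\cdot u_n|$ converge to $\sigma|G|$ in distribution, and each of their moments is bounded in $n$. By the Skorokhod representation, we may assume that the convergence is almost sure. By \eqref{eq:ratio}, the r.v.'s
\[
\frac{f(r_nZ_n)-f(r_n\sigma|G|)}{f(r_n)}
\]
tend to $0$ almost surely. Their absolute values are at most $2+Z_n^q+(\sigma|G|)^q$, so they are uniformly integrable. Hence their expectations tend to $0$, and \eqref{eq:unif} follows by \eqref{eq:sandwich}.

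Take any $\eta>0$. By \eqref{eq:three} and \eqref{eq:unif}, for large $n$ and all real $y_1,\dots,y_n$,
\begin{equation}\label{eq:extremal}
\E f(Y)\le(1+\eta)\big(\alpha\vp^p\E f(Y/\vp)+\beta\vp^{-q}\E f(\vp Y)\big),\quad Y:=\Big|\sum_j\xi_{n,j}y_j\Big|.
\end{equation}
The expectations here are finite sums, so \eqref{eq:extremal} is given by a scheme in $\II(\{f\},\R)$. Now replace $y_j$ by the vector $r_0e_j/(\sigma\sqrt n)\in\R^n$. Then $Y=r_0$ identically, and so
\begin{align*}
f(r_0)&\le\Lambda(f)(1+\eta)\big(\alpha\vp^pf(r_0/\vp)+\beta\vp^{-q}f(\vp r_0)\big)\\
&\le\Lambda(f)(1+\eta)(\alpha r_0^p+\beta r_0^q).
\end{align*}
Letting $\eta\downarrow0$, $\alpha\downarrow\alpha_0$ and $\beta\downarrow\beta_0$, we get $f(r_0)\le\Lambda(f)\tf(r_0)$.
\end{proof}

Let $\chi_m$ be the density of the chi distribution with $m$ degrees of freedom, which is proportional to $r^{m-1}e^{-r^2/2}$ on $(0,\infty)$.

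\begin{corollary}\label{cor:min}
For $0\le p<q$,
\[
\Lambda\big(\min(g_p,g_q)\big)=\Big(\int_0^\infty\min(\chi_{p+1},\chi_{q+1})\Big)^{-1}.
\]
In particular, this factor tends to $\infty$ as $q\to\infty$ with $p$ fixed.
\end{corollary}

\begin{proof}
Here $\varphi(s)=\min(s,1)$. Since $\tilde\varphi\in\MM$ is concave, the ratio $\varphi/\tilde\varphi$ is greatest at $s=1$, and $\tilde\varphi(1)=\E\min(W,WZ)$. By \eqref{eq:ks}, weighting the density of $|G|$ by $W$ and by $WZ$ gives $\chi_{p+1}$ and $\chi_{q+1}$, respectively.
\end{proof}

The von~Bahr--Esseen-type inequality extended to Hilbert spaces in \cite[Theorem~3.1]{P22} is the power case of a result in \cite{P15}. The latter concerns the class $\FF_{1,2}$ of all continuously differentiable $f\in\MM$ such that $f'(0)=0$ and $f'$ is nondecreasing and concave. This class contains the Huber function $\psi(r):=r^2-(r-1)_+^2$.

\begin{corollary}\label{cor:huber}
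\[
\max_{f\in\FF_{1,2}}\Lambda(f)=\Lambda(\psi)=\sup_{r>0}\frac{2\,\psi(r)}{\pi\E\psi\big(r|G|\sqrt{2/\pi}\big)}.
\]
\end{corollary}

\begin{proof}
The second equality is Theorem~\ref{th:loss} with $p=1$, $q=2$, $\kappa=\pi/2$ and $\sigma=\sqrt{2/\pi}$. Here $\varphi(s)=s$ for $s\le1$, and $\varphi(s)=2-1/s$ for $s\ge1$.

If $f\in\FF_{1,2}$, then $f'$ is a mixture of the functions $\min(\cdot,t)$ with $t\in(0,\infty]$. So $f$ is a mixture of $g_2$ and dilates of $\psi$, as noted in \cite{P15}. Each of these satisfies \eqref{eq:sandwich} with $\Lambda(\psi)$ in place of $\Lambda_*$. Hence so does $f$, and $\Lambda(f)\le\Lambda(\psi)$.
\end{proof}

Numerically, $\Lambda(\psi)\approx1.13$. More generally, $\Lambda(f)<\infty$ whenever $f\in\MM$ satisfies $f(2r)\le cf(r)$ for some $c$ and all $r$, because $\tf$ is then comparable with $f$. We do not have a description of all $f\in\MM$ with $\Lambda(f)<\infty$.

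\subsection{Inequalities that hold for a whole class of moment functions}

One might hope to save the exact device by assuming the real inequality for all $f$ in a large class. Theorem~\ref{th:main} shows when this succeeds.

\begin{corollary}\label{cor:family}
Let $\FF\subseteq\MM$. In the chain
\[
\II(\FF,\R)\supseteq\II(\FF,\R^2)\supseteq\II(\FF,\R^3)\supseteq\cdots,
\]
all the inclusions are equalities if $\FF$ is power-generated, and all are strict otherwise.
\end{corollary}

Indeed, the first claim follows from \eqref{eq:cone}, since the device works for each $g_p$. The second follows from Theorem~\ref{th:main}.

The chain is therefore strict as soon as one member of $\FF$ violates \eqref{eq:lc}. This is so for $\FF_{1,2}$, for the convex functions in $\MM$, for the concave ones, and for $\MM$ itself. For $\MM$, that is, for tail probabilities, here is an explicit example. For real $x,y$ and all $f\in\MM$,
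\[
f(|x+y|)+f(|x-y|)\le f(|x|)+f(|y|)+f(4|x|)+f(\tfrac43|y|),
\]
because $\big||x|-|y|\big|\le\max(|x|,|y|)$ and $|x|+|y|\le\max(4|x|,\frac43|y|)$. For orthonormal $x,y$ and the indicator $f$ of $[\frac75,\infty)$, this would read $2\le1$.

\subsection{Moment inequalities that determine a normed space}

If $f$ is continuous and $B$ is finitely representable in $A$, then clearly $\{f\}$ transfers from $A$ to $B$. So Theorem~\ref{th:main} and Proposition~\ref{prop:single} yield the following.

\begin{corollary}\label{cor:fr}
Let $f\in\MM$ be continuous and not of the form \eqref{eq:two}. Then $\II(\{f\},A)\subseteq\II(\{f\},B)$ if and only if $B$ is finitely representable in $A$. In particular, two finite-dimensional normed spaces satisfy the same inequalities for $f$ if and only if they are isometric.
\end{corollary}

By contrast, the inequalities for powers do not distinguish $\R$ from $\ell_2$.

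Finally, monotonicity cannot simply be dropped from Corollary~\ref{cor:fr} or from the implication (ii)$\Rightarrow$(iii) of Theorem~\ref{th:H}. Consider the continuous nonnegative function
\[
f(r):=\sum_{m\ge2}(1-|r-m!|)_+.
\]
Its dilates $f(m!\,\cdot)$ converge pointwise to the indicator of $\{1\}$. Take a scheme valid for $f$ on $\R$; it is then valid for that indicator. Delete the zero rows of $b$, and merge the rows that agree up to sign. For each $k$, there is now $y\in\R^n$ such that $|L_l(y)|=1$ exactly when $l=k$. Hence $a_k\ge0$ for all $k$, and the inequality holds in every normed space.

\end{document}
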